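# Minimax Prediction in Complete Nuisance-Varying Families: Triples Learn, Quadruples Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that resists spurious correlations should do well under every relationship between the label and a nuisance. When nuisance values outnumber examples, worst-group training appears hopeless, so existing methods settle for the best predictor that satisfies an independence constraint. We show that the unconstrained minimax value can be reached in this regime.

Suppose the $K$ nuisance values have comparable frequencies, and their effects on the covariates are drawn independently from a fixed, unknown model with bounded densities. The model is *complete* if different mixtures of effects give different covariate distributions. For complete models, a semidefinite program built from triples of examples comes within any $\varepsilon$ of the minimax value once the sample size satisfies $n\gg K^{2/3}$. This holds on all bounded shifts, and on every shift for continuous positive models. Once $n\gg K^{3/4}$, quadruples give a lower confidence bound for bounded shifts. The bound is valid without completeness and reaches the same value with it.

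Both exponents are sharp on a topologically generic set of continuous positive models. On these models, uncorrelating representations are asymptotically no better than chance. Neither is any learner that uses $n\ll K^{2/3}$ examples and never falls below chance on complete models. With $n\ll K^{3/4}$, no positive gain can be certified for all bounded shifts.

## 1 Introduction

A nuisance induces a spurious correlation when it affects the covariates and its relationship with the label changes after training. For example, the device that takes an X-ray alters the image, and the mix of devices used on sick patients differs between hospitals. The natural goal is the *minimax predictor*, which has the best worst-case performance over all nuisance-label relationships.

With a few nuisance values, one can estimate performance on each and optimize the worst. Puli, Zhang, Oermann and Ranganath [1] point out that this breaks down when most values occur at most once. Their method, Nuisance-Randomized Distillation (NuRD), instead searches among *uncorrelating* representations, which never do worse than chance. Its optimality is relative to that set, and the set can be uninformative even when an accurate robust predictor exists. Must one give up the minimax predictor when nuisance values outnumber examples?

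We show that one need not, provided the covariates carry enough information about the effect of the nuisance. Take three examples that share a label and a nuisance value. The first two give an unbiased estimate of a squared, hence nonnegative, weight for that value. The third measures performance there. Searching over weights turns the worst case into an eigenvalue problem, and the performance on an individual value is never estimated.

Section 2 states the results for $K$ nuisance values with comparable frequencies and independently drawn effects. Under completeness, triples suffice to learn the minimax predictor, and quadruples suffice to certify it on bounded shifts. They begin to appear at $K^{2/3}$ and $K^{3/4}$ examples, when almost all nuisance values are still unseen. For generic continuous models, we prove matching impossibility results one model at a time. Section 3 gives the algorithm and finite-sample guarantees for arbitrary nuisance spaces.

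## 2 Nuisance Types and the Minimax Value

Let the label $y$ range over a finite set $\mathcal Y$ with known probabilities $\pi_y>0$. Let the covariates $x$ lie in a compact set $\mathcal X\subset\mathbb R^D$. A *nuisance-varying family* [1] consists of the distributions
$$\pi_y\;p_{te}(z\mid y)\;p(x\mid y,z),$$
where only the middle factor changes between members. We allow that factor to vanish, which changes none of the infima below.

The *gain* of a predictor $q(y\mid x)$ on a member is
$$G_{te}(q)=\mathbb E_{te}\log\frac{q(y\mid x)}{\pi_y}.$$
This is the performance measure of [1], shifted so that chance has gain zero. Let $G_B(q)$ be the infimum of the gain over members with $p_{te}(z\mid y)\le B\,p_{tr}(z\mid y)$, where $p_{tr}$ is the training distribution. Thus $G_\infty$ is the worst case over the whole family.

We treat a nuisance value as an identifier with no usable geometry. Its effect on the covariates is described by a hidden type.

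**Definition 1.** A **model** is a probability space $(\mathcal U,\mu)$ of types together with a bounded, jointly measurable density $p(x\mid y,u)$ with respect to a Borel probability measure $\lambda$ on $\mathcal X$. The model is **continuous** if $\mathcal X$ and $\mathcal U$ are unit cubes, $\lambda$ and $\mu$ are uniform, and $p$ is continuous and strictly positive.

The values $z=1,\dots,K$ receive independent types $u_z\sim\mu$, and $p(x\mid y,z)=p(x\mid y,u_z)$. The training relationship may depend on the types, subject to
$$\frac1{\kappa K}\le p_{tr}(z\mid y)\le\frac\kappa K\tag{1}$$
for a fixed $\kappa\ge1$. A learner sees $n$ independent training examples $(x,y,z)$. It knows $\mathcal X,\pi,K,\kappa$, but neither the model nor the types. Limits are taken as $K\to\infty$ with the model fixed.

The minimax value over all measurable predictors, $\sup_qG_\infty(q)$, converges almost surely (Lemma 3) to
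$$V=\sup_q\sum_y\pi_y\operatorname*{ess\,inf}_{u\sim\mu}\;\mathbb E\Big[\log\frac{q(y\mid x)}{\pi_y}\Bigm|y,u\Big].$$

**Definition 2.** A model is **complete** if, for every $y$ and $h\in L^1(\mu)$,
$$\int h(u)\,p(\cdot\mid y,u)\,d\mu(u)=0\quad\Longrightarrow\quad h=0 .$$

Completeness says that the covariate distribution in a class determines the mixture of types in that class. A single example may still say very little about its own type.

**Theorem 1.** For every $\varepsilon>0$ there is a learner whose predictor $\hat q$ has the following properties under (1).

1. *(Learning)* If the model is complete and $n/K^{2/3}\to\infty$, then for every finite $B$,
$$G_B(\hat q)\ge\max\{V-\varepsilon,0\}-o_P(1).$$
If the model is also continuous, this holds for $B=\infty$.
2. *(Certification)* If $n/K^{3/4}\to\infty$, the learner also returns bounds $\hat L(B)$. For every model, with probability tending to one, $G_B(\hat q)\ge\hat L(B)$ for all finite $B$. For every complete model and finite $B$,
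$$\hat L(B)\ge V-\varepsilon-o_P(1).$$

The proof is in Appendix A.4.

**What fewer examples cannot do.** The converse concerns models in which linear extrapolation across types can remove all evidence about the label.

**Definition 3.** A continuous model is **erasable** if there is a continuous positive density $p_0$ with the following property. For every $\delta>0$, there are types $u_1,\dots,u_k$ and real numbers $\alpha_i$ summing to one such that
$$\Big|\sum_i\alpha_i\,p(x\mid y,u_i)-p_0(x)\Big|<\delta\,p_0(x)\qquad\text{for all }x,y.\tag{2}$$

The $\alpha_i$ may be negative, so an erasable model can have a large minimax value (Section 5.1).

Let $p_\perp$ be a member with full nuisance support under which $y\perp z$. A representation $r(x)$, possibly randomized, is *uncorrelating* if $y\perp z\mid r$ under $p_\perp$ [1]. Call a learner *safe* on a model if $G_B(\hat q)\ge-o_P(1)$ for every finite $B$. Since $V\ge0$, any learner that approaches the minimax value is safe.

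**Theorem 2.** Fix a continuous erasable model, and let the training nuisance be uniform and independent of the label.

1. *(Uncorrelating representations)* The supremum of $G_{te}(p_\perp(y\mid r))$ over all members and all uncorrelating $r$ tends to zero almost surely.
2. *(Learning)* Suppose the model is complete and $n=o(K^{2/3})$. If a learner is safe on every complete model, then on this model its gain is at most $o_P(1)$, uniformly over members.
3. *(Certification)* Suppose $n=o(K^{3/4})$, and a learner satisfies $\Pr[G_B(\hat q)\ge\hat L(B)]\to1$ for every model and finite $B$. Then on this model, for every $\eta>0$, there is a finite $B$ with $\Pr[\hat L(B)\le\eta]\to1$.

The proof is in Appendix A.6. The training data in Theorem 2 are already nuisance-randomized, so better reweighting cannot evade it. The two theorems apply together to almost all continuous models, in the topological sense.

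**Proposition 1.** Among continuous models on fixed cubes, with the uniform metric, those that are both complete and erasable contain a dense $G_\delta$ set.

## 3 Minimax Prediction from Triples

A *block* is a set of examples that share a label and a type and are independent given these. In this section, the type of a block with label $y$ has an arbitrary law $\nu_y$. The type may be the nuisance itself. We assume neither bounded densities nor completeness. Lemma 1 extracts blocks from an ordinary sample.

A *score* is a function $s(x,y)$ with $\sum_y\pi_ye^{s(x,y)}\le1$ for all $x$. Scores form a convex set, and the predictor $q_s(y\mid x)\propto\pi_ye^{s(x,y)}$ satisfies $\log(q_s/\pi_y)\ge s$. Fix a class $\mathcal S$ of scores with values in $[-b,b]$, compact in the uniform norm. Write
$$g_y(s,u)=\mathbb E[s(x,y)\mid y,u],\qquad V(\mathcal S)=\sup_{s\in\mathcal S}\sum_y\pi_y\operatorname*{ess\,inf}_{u\sim\nu_y}g_y(s,u).$$
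Fix also a feature map $\phi$ into a separable Hilbert space, with $\|\phi\|\le1$. Put $\Phi_y(u)=\mathbb E[\phi(x)\mid y,u]$.

**Learning.** Given $m$ independent triples $(x_{i1},x_{i2},x_{i3})$ with label $y$, define
$$\hat Q_y(\beta;s,c)=\frac1m\sum_{i=1}^m\langle\beta,\phi(x_{i1})\rangle\,\langle\beta,\phi(x_{i2})\rangle\,\big(s(x_{i3},y)-c\big).$$
By conditional independence, its expectation is
$$Q_y(\beta;s,c)=\mathbb E_{\nu_y}\big[\langle\beta,\Phi_y(u)\rangle^2\,(g_y(s,u)-c)\big].$$
If every type has performance at least $c$, this is nonnegative for all $\beta$. The learner therefore solves
$$\max_{s\in\mathcal S,\;c\in[-b,b]^{\mathcal Y}}\ \sum_y\pi_yc_y\quad\text{subject to}\quad\hat Q_y(\beta;s,c_y)\ge-\tau\ \text{ for all }y\text{ and }\|\beta\|\le1.\tag{3}$$
Each constraint bounds the least eigenvalue of a symmetric matrix of order at most $2m$ that is linear in $(s,c)$. If $\mathcal S$ is the convex hull of finitely many scores, (3) is a semidefinite program. It needs no model of $p_{tr}(y\mid z)$.

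Let $(\hat s,\hat c)$ be a solution with value $\hat v$. Set $\hat q=q_{\hat s}$ and $F_y(u)=g_y(\hat s,u)-\hat c_y$.

**Certification.** To prove that $F_y$ is nearly nonnegative, we fit it by a sum of squares. For a finite-rank operator $A\succeq0$, let
$$h_{y,A}(u)=\langle\Phi_y(u),A\Phi_y(u)\rangle,\qquad e_A(x,x')=\hat s(x,y)-\hat c_y-\langle\phi(x),A\phi(x')\rangle .$$
Take $m'$ fresh quadruples with label $y$ and type law $\nu_y'$. With $\|A\|$ the Hilbert–Schmidt norm, define $\hat\rho_y\ge0$ by
$$\hat\rho_y^2=\max\Big\{0,\ \inf_{A\succeq0}\Big[\frac1{m'}\sum_{i}e_A(x_{i1},x_{i2})\,e_A(x_{i3},x_{i4})+\tau'(1+\|A\|^2)\Big]\Big\}.\tag{4}$$

Let $\mathfrak R=\max_y\mathbb E\sup_{s\in\mathcal S}|m^{-1}\sum_i\sigma_is(x_{i3},y)|$, with independent uniform signs $\sigma_i$. Write $F_+$ and $F_-$ for positive and negative parts.

**Theorem 3.** For $\delta\in(0,1)$ and a large enough absolute constant $C_0$, put
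$$\tau=C_0\Big(\mathfrak R+b\sqrt{\log(2|\mathcal Y|/\delta)/m}\Big),\qquad\tau'=(4b^2+1)\sqrt{|\mathcal Y|/(\delta m')}.$$
Each of the following holds with probability at least $1-\delta$.

1. *(Triples)* We have $\hat v\ge V(\mathcal S)$, and
$$\mathbb E_{\nu_y}[h_{y,A}F_y]\ge-2\tau\operatorname{tr}A\qquad\text{for all }y\text{ and }A\succeq0.\tag{5}$$
Hence every member whose type law given $y$ is $w_y\nu_y$ satisfies
$$G_{te}(\hat q)\ge V(\mathcal S)-\sum_y\pi_y\inf_{A\succeq0}\big\{2\tau\operatorname{tr}A+2b\,\mathbb E_{\nu_y}|w_y-h_{y,A}|\big\}.$$
2. *(Quadruples)* For all $y$,
$$\mathbb E_{\nu'_y}(F_y)_-^2\le\hat\rho_y^2\le\inf_{A\succeq0}\big\{\mathbb E_{\nu'_y}(F_y-h_{y,A})^2+2\tau'(1+\|A\|^2)\big\}.\tag{6}$$
Hence every member whose type law given $y$ is $w_y\nu_y'$ satisfies
$$G_{te}(\hat q)\ge\hat v-\sum_y\pi_y\,\hat\rho_y\,\|w_y\|_{L^2(\nu'_y)}.$$

The proof is in Appendix A.1. Part 1 uses only that the first two entries of a triple are identically distributed and that all three are independent given $(y,u)$. The first two could be background patches of one image, if they satisfy these conditions. In that case no nuisance value has to repeat.

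## 4 Related Work

Table 1 compares the guarantees.

| Approach | Compared against | Relies on |
|---|---|---|
| NuRD [1] | uncorrelating predictors | nuisance randomization and an informative uncorrelating representation |
| Group DRO [6] | all predictors in a class | examples from every nuisance value |
| Theorem 1 | all predictors | completeness and $n\gg K^{2/3}$ examples |

**Table 1:** Benchmarks and main requirements.

**Independence constraints.** Besides NuRD, several methods make the prediction independent of the nuisance given the label, or after reweighting [2, 3, 4]. Theorem 2 shows that exact constraints of this kind can cost the entire minimax value. Puli et al. [5] prove that a learner without nuisance information cannot always beat chance. Our lower bounds hold even when the nuisance is observed.

**Worst-group learning and auditing.** Without assumptions, worst-group learning needs a number of examples at least linear in the number of groups [7]. Monteiro Paes et al. [8] prove a linear lower bound for testing the largest performance gap. They also show that order $\sqrt K$ examples distinguish exactly equal performance from a gap on a constant fraction of groups. Theorem 1 is sublinear while allowing performance to vary. It avoids the linear bounds through its assumptions on the types. Li et al. [9] evaluate worst-case subpopulations by regressing the loss on the attribute, which needs structure in $z$ that we do not assume.

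**Repeated measurements.** Three conditionally independent measurements identify many latent-variable models [10, 11], and kernel spectral methods estimate finite mixtures from them [12]. The closest such result is that of Vandermeulen and Scott [13]. They show that a finite mixture with linearly independent components is identifiable from groups of three, and is determined among all finite mixtures by groups of four. Our block sizes have the same origin. We allow a continuum of types, optimize the worst case without recovering them, and give a certificate that survives when identification fails. Proxy methods for latent shift also use completeness, but adapt using target data [14]. Andrews [15] studies the genericity of completeness.

**Techniques.** Bounding a minimum by an eigenvalue problem over squared densities is due to Lasserre [16]. Kernel sums of squares are developed in [17]. Those methods observe the argument of the function being minimized, while ours is hidden. Moment matching is a standard route to lower bounds for sparsely observed populations [18]. Adding an atom at an interior point of a moment body is classical; see [19].

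## 5 Examples

### 5.1 A bounded tint

Let $y\in\{0,1\}$ and $u\in[0,1]$ be uniform. Let the covariate be a hue,
$$x=y/2+u/4+N\pmod 1,\qquad N\sim\mathcal N(0,0.04^2).$$
Choosing the nearer of the arcs $[0,\frac14]$ and $[\frac12,\frac34]$ is correct whenever $|N|<1/8$. Its accuracy exceeds 99% on every member, so $V>0.63$, against a maximum of $\log2\approx0.69$.

The model is complete because the wrapped Gaussian has no vanishing Fourier coefficient. It is also erasable. A continuous affine functional of $p(\cdot\mid\cdot,u)$ is analytic in $u$. If it vanishes on $[0,1]$, it vanishes on $[0,4]$, and hence at the average over $[0,4]$, which is uniform in both classes. The Hahn–Banach theorem gives (2) with $p_0=1$. Thus uncorrelating representations fall to chance, while (3) approaches $V$ on every member.

### 5.2 Finitely many types

Suppose each of finitely many types has $\nu_y$-mass at least $\gamma$, and the vectors $\Phi_y(u)$ have a Gram matrix with least eigenvalue at least $\omega>0$. Their dual basis satisfies $\|\beta_u\|^2\le1/\omega$. The operator $A=\sum_uw_y(u)\,\beta_u\otimes\beta_u$ has $h_{y,A}=w_y$ and trace at most $1/(\gamma\omega)$. Theorem 3 gives
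$$G_\infty(\hat q)\ge V(\mathcal S)-\frac{2\tau}{\gamma\omega}.$$
The learner does not need to know the number of types.

Pairs can fail even here, and under small shifts. Let $y=\pm1$ be uniform, and give $x\in\{\pm1\}^2$ probability $(1+y\langle u,x\rangle)/4$. In one model, $25u$ is uniform on $\{(1,-1),(3,7),(11,9)\}$. In a second, the coordinates of $u$ are swapped. Both models are complete and have $V>0$.

Their moments agree through degree two, so $o(K^{2/3})$ examples cannot distinguish them under uniform training frequencies (Appendix A.6). The types $\pm(1,-1)/25$ average to zero, so the gains of any predictor at these two types sum to at most zero. Every learner therefore has $G_4(\hat q)\le0$ with probability at least $1/2-o(1)$ on one of the models.

### 5.3 An incomplete model

Let a binary $x$ equal $y$ with probability $u$, where $u$ is uniform on $[0.8,0.9]$. For every $t$, the first $t$ moments of $u$ are interior to the moment body of that interval. A small atom at $u=1/2$ can therefore be added while preserving them. The argument for Theorem 2(3) then applies whenever $n\le K^\alpha$ with $\alpha<1$. Completeness cannot simply be dropped from Theorem 1.

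## 6 Discussion

Having more nuisance values than examples does not force a learner to use independence constraints. In complete models, the covariates of two examples can describe the nuisance well enough to weight a third. For generic continuous models, this identifies where safe learning and certification become possible: at three-way and four-way repeats, respectively.

**Limitations and open questions.** Theorems 1 and 2 fix the model as $K$ grows. This excludes covariates that reveal the nuisance value exactly, although Theorem 3 allows them. The number of blocks needed depends on the approximation terms in Theorem 3 and can be large. So can the shift $B$ in Theorem 2. Part 1 of that theorem concerns exactly uncorrelating representations, not NuRD with a finite penalty. We do not determine the exponents when (1) fails, and we have not evaluated the algorithm empirically.

## A Proofs

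### A.1 Finite-sample guarantees

*Proof of Theorem 3.* **Part 1.** For two function classes bounded by one, the Rademacher complexity of their products is at most a constant times the sum of their complexities. This follows from $4ff'=(f+f')^2-(f-f')^2$ and the contraction inequality.

The class $\{\langle\beta,\phi\rangle:\|\beta\|\le1\}$ has complexity at most $m^{-1/2}$. The class $\{(s-c)/2b\}$ has complexity at most $(\mathfrak R+bm^{-1/2})/2b$. Symmetrization, the bounded-differences inequality and a union bound give $|\hat Q_y-Q_y|\le\tau$ with probability at least $1-\delta$, uniformly over $y,s,c$ and $\|\beta\|\le1$.

On this event, every $s\in\mathcal S$ is feasible with $c_y=\operatorname{ess\,inf}g_y(s,\cdot)$. Hence $\hat v\ge V(\mathcal S)$. Feasibility of the solution and homogeneity give $Q_y(\beta;\hat s,\hat c_y)\ge-2\tau\|\beta\|^2$. Summing over a decomposition $A=\sum_j\beta_j\otimes\beta_j$ proves (5). Finally,
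$$G_{te}(\hat q)\ge\hat v+\sum_y\pi_y\,\mathbb E_{te}[F_y\mid y].\tag{7}$$
The stated bound follows by writing $w_y=h_{y,A}+(w_y-h_{y,A})$ and using $|F_y|\le2b$.

**Part 2.** Condition on the triples. Put
$$\xi(x,x')=\big(\hat s(x,y)-\hat c_y,\ \phi(x)\otimes\phi(x')\big).$$
Then $e_A=\langle(1,-A),\xi\rangle$ and $\|\xi\|^2\le4b^2+1$. The empirical mean of $\xi(x_{i1},x_{i2})\otimes\xi(x_{i3},x_{i4})$ has mean squared error at most $(4b^2+1)^2/m'$. By Chebyshev's inequality, its error has norm at most $\tau'$ for all $y$, with probability at least $1-\delta$.

On this event, for every $A$, the average in (4) is within $\tau'(1+\|A\|^2)$ of its expectation. That expectation is $\mathbb E_{\nu'_y}(F_y-h_{y,A})^2$. Since $h_{y,A}\ge0$, we have $(F_y)_-\le|F_y-h_{y,A}|$, which proves (6). Now apply the Cauchy–Schwarz inequality in (7). ∎

### A.2 Collecting blocks

Read the examples with label $y$ until some nuisance value has occurred $t$ times. Keep those $t$ examples as a block, discard the others read so far, and start again.

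**Lemma 1.** Under (1), given the types, the blocks obtained from an infinite stream are independent and identically distributed. Each uses $O(K^{1-1/t})$ examples in expectation. The law $\nu$ of a block's nuisance value satisfies $\kappa^{-2t}\le K\nu(z)\le\kappa^{2t}$.

*Proof.* Selection depends only on nuisance values. So the covariates in a block are independent draws from $p(x\mid y,z)$, and restarting gives independent copies.

Let examples arrive by a Poisson process of rate one, and put $p_z=p_{tr}(z\mid y)$. With $E(a)=\sum_{j<t}a^j/j!$, the value $z$ has fewer than $t$ arrivals by time $\theta$ with probability $S_z(\theta)=e^{-p_z\theta}E(p_z\theta)$. Therefore
$$\nu(z)=\int_0^\infty\frac{p_z^t}{E(p_z\theta)}\cdot\frac{\theta^{t-1}}{(t-1)!}\prod_{z'}S_{z'}(\theta)\,d\theta .$$
The first factor increases with $p_z$, and no faster than $p_z^t$. Thus $\nu(z)/\nu(z')\le\kappa^{2t}$ for all $z,z'$, which gives the bounds on $\nu$.

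By optional stopping, the expected number of examples is $\int_0^\infty\prod_zS_z(\theta)\,d\theta$. For some $c>0$ depending on $t$ and $\kappa$,
$$-\log S_z(\theta)\ge c\min\{(\theta/K)^t,\theta/K\}.$$
The integral is therefore $O(K^{1-1/t})$. ∎

### A.3 Approximation by squares

From now on, $\phi$ is the feature map of a Gaussian kernel. The functions $\langle\beta,\phi\rangle$ are then uniformly dense in $C(\mathcal X)$ [20].

**Lemma 2.** Fix a complete model, a label $y$, and $b,\eta>0$. There are vectors $\beta_1,\dots,\beta_N$ and a bounded function $e\ge0$ with $\|e\|_{L^2(\mu)}\le\eta$ that have the following property. Write $h_j=\langle\beta_j,\Phi_y\rangle^2$. For every $F=g_y(s,\cdot)-c$ with $|s|,|c|\le b$, there are $\gamma_j\in[-2b,2b]$ such that, at every type,
$$F_-\le-F\sum_{j:\gamma_j<0}h_j+e,\qquad\Big|F_+-\sum_j(\gamma_j)_+h_j\Big|\le e.\tag{8}$$

*Proof.* The map $u\mapsto p(\cdot\mid y,u)$ is measurable into the separable space $L^1(\lambda)$. So there are a finite partition $U_1,\dots,U_N$ and densities $p_j$ for which
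$$d(u)=\|p(\cdot\mid y,u)-p_j\|_1\qquad(u\in U_j)$$
has arbitrarily small $L^2(\mu)$ norm.

Suppose $h\in L^{4/3}(\mu)$ annihilates every $\langle\beta,\Phi_y\rangle$. Then the signed density $\int h(u)p(\cdot\mid y,u)\,d\mu$ annihilates $C(\mathcal X)$, so $h=0$ by completeness. The functions $\langle\beta,\Phi_y\rangle$ are therefore dense in $L^4(\mu)$. Approximating each $1_{U_j}$ in $L^4$ makes $d'=\sum_j|h_j-1_{U_j}|$ arbitrarily small in $L^2$. Set $e=bd+2bd'$.

Given $s$ and $c$, put $\gamma_j=\int s(x,y)p_j(x)\,d\lambda-c$. On $U_j$ we have $|F-\gamma_j|\le bd$. So both inequalities in (8) hold with $1_{U_j}$ in place of $h_j$ and $bd$ in place of $e$. Replacing the indicators by the $h_j$ costs at most $2bd'$. ∎

### A.4 Reaching the minimax value

**Lemma 3.** In every model, $V_K=\sup_qG_\infty(q)$ converges to $V$ almost surely.

*Proof.* Use one infinite sequence of types. Then $V_K$ is nonincreasing. Considering a sequence of predictors that approaches $V$ shows that $V_K\ge V$ almost surely.

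Fix $a\in(0,1)$. Replacing $q$ by $(1-a)q+a\pi$ lowers the gain by at most $-\log(1-a)$. The scores with $s\ge\log a$ form a bounded, closed, convex subset of $L^2(\lambda)^{\mathcal Y}$, which is weakly compact. The functions $\sum_y\pi_y\min_{z\le K}g_y(s,u_z)$ are weakly continuous and nonincreasing in $K$. By the finite intersection property, some such score satisfies
$$\sum_y\pi_y\inf_{z\ge1}g_y(s,u_z)\ge\lim_KV_K+\log(1-a).$$
Almost surely, the sampled densities are dense in the support of their law in $L^1(\lambda)$. Each infimum is then at most the corresponding essential infimum, so the left side is at most $V$. Let $a\to0$. ∎

*Proof of Theorem 1.* **The learner.** Choose $a\in(0,1)$ with $-\log(1-a)\le\varepsilon/3$. Let $q_1=\pi,q_2,\dots$ be uniformly dense among continuous predictors with $q\ge a\pi$. Let $\mathcal S_m$ be the convex hull of the scores $\log(q_j/\pi_y)$ for $j\le m$. These classes share a bound $b$, and $\mathfrak R=O(\sqrt{\log(2m)/m})$.

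From the first half of the data, collect $m=\lfloor(n/K^{2/3})^{1/2}\rfloor$ triples per label. Solve (3) over $\mathcal S_m$ with $\delta=1/m$. For Part 2, collect $m'=\lfloor(n/K^{3/4})^{1/2}\rfloor$ quadruples per label from the second half, and use $\delta=m'^{-1/2}$ in (4). Then $\tau\to0$, and in Part 2 also $\tau'\to0$.

By Lemma 1 and Markov's inequality, the data suffice with probability tending to one. On the remaining event the output is arbitrary. We apply Theorem 3 conditionally on the types and work on its events.

**The value.** Take a predictor within $\varepsilon/3$ of $V$ and mix it with $\pi$ as in Lemma 3. Approximate the result in $L^1(\lambda)$ by some $q_j$. Since the densities are bounded, we can make this change every conditional gain by at most $\varepsilon/3$. Thus, for large $m$,
$$\hat v\ge V(\mathcal S_m)\ge\max\{V-\varepsilon,0\}.\tag{9}$$

**Learning.** Write $\operatorname{avg}f=K^{-1}\sum_zf(u_z)$. By Lemma 1, expectations of nonnegative functions under the block laws are within constant factors of this average. Fix $\eta>0$. The first inequality in (8), together with (5), gives
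$$\operatorname{avg}(F_y)_-\le C\Big(\tau\sum_j\|\beta_j\|^2+\operatorname{avg}e\Big),$$
where $C$ depends only on $\kappa$. The $\beta_j$ and $e$ do not depend on the data or on $K$. By the law of large numbers, the right side is at most $C\eta+o_P(1)$. As $\eta$ is arbitrary,
$$\operatorname{avg}(F_y)_-\to0\quad\text{in probability}.\tag{10}$$
By (7) and (1), $G_B(\hat q)\ge\hat v-B\kappa\max_y\operatorname{avg}(F_y)_-$. With (9), this proves Part 1 for finite $B$.

In a continuous model, all possible $F_y$ share a modulus of continuity. Partition $\mathcal U$ into finitely many cubes on which each oscillates by at most $\eta$. With probability tending to one, every cube contains a fixed positive fraction of the types. So $\sup(F_y)_-\ge2\eta$ would bound $\operatorname{avg}(F_y)_-$ away from zero. By (10), $\sup(F_y)_-\to0$ in probability, and (7) gives the case $B=\infty$.

**Certification.** A member with ratio at most $B$ has $w_y\le B\kappa^9$ relative to the quadruple law. Since $w_y$ has mean one, Theorem 3 shows that
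$$\hat L(B)=\hat v-\sqrt{B\kappa^9}\sum_y\pi_y\hat\rho_y$$
is valid for all $B$ at once, in every model.

In a complete model, take $A=\sum_j(\gamma_j)_+\beta_j\otimes\beta_j$ in (6). For fixed $\eta$, its norm is bounded independently of the data. By (8), $|F_y-h_{y,A}|\le(F_y)_-+e$. Since $F_y$ is bounded, (10) gives $\hat\rho_y^2\le C\eta^2+o_P(1)$. Hence $\hat\rho_y\to0$ in probability, and (9) finishes the proof. ∎

### A.5 Indistinguishable models

**Lemma 4.** Fix a continuous erasable model, $\delta\in(0,1/2)$ and $t\in\{2,3\}$. There is a model $(\mu',p')$ on $(\mathcal X,\lambda)$ with these properties.

(a) For every $j\le t$ and all $x_i,y_i$,
$$\int\prod_{i\le j}p'(x_i\mid y_i,u)\,d\mu'(u)=\int\prod_{i\le j}p(x_i\mid y_i,u)\,d\mu(u).$$

(b) On a set $E$ of types with $\mu'(E)>0$, we have $p'(x\mid y,u)\ge(1-\delta)p_0(x)$ for all $x,y$.

(c) If $t=2$ and the original model is complete, then so is $(\mu',p')$.

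*Proof.* Take $u_i$ and $\alpha_i$ satisfying (2) with $\delta/2$. By continuity and compactness, the inequality persists when the $u_i$ are moved slightly. We may therefore assume that they are distinct interior points, and that $k\ge2$.

**Pairs.** We apply a reflection of $L^2(\mu)$ to the functions $f_{xy}=p(x\mid y,\cdot)$. Let $h=\sum_i\alpha_i1_{I_i}/\mu(I_i)$ for small cubes $I_i$ around the $u_i$. Then $h$ is bounded, $\langle h,1\rangle=1$, and
$$\langle h,f_{xy}\rangle\ge(1-\delta/2)p_0(x).$$

Let $E$ be a cube of small volume $a$. The $f_{xy}$ are equicontinuous. So there is a rapidly oscillating function $\chi$, with values $\pm1$ and mean zero, such that $|\langle\chi,f_{xy}\rangle|\le a$ for all $x,y$. Choose $\gamma>0$ with $\|h+\gamma\chi\|^2=1/a$, so that $\gamma=O(a^{-1/2})$. Define
$$v=\frac{1_E}a-h-\gamma\chi,\qquad Rf=f-\frac{2\langle v,f\rangle}{\|v\|^2}\,v .$$
The map $R$ is an orthogonal reflection, and $R1=1$ because $\langle v,1\rangle=0$. As $a\to0$, uniformly in all arguments,
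$$av=1_E+O(\sqrt a),\qquad\|v\|^2=\frac2a\big(1+O(\sqrt a)\big),$$
$$\langle v,f_{xy}\rangle=\frac1a\int_Ef_{xy}\,d\mu-\langle h,f_{xy}\rangle+O(\sqrt a).$$
Hence $Rf_{xy}=f_{xy}+O(\sqrt a)$ outside $E$. On $E$, equicontinuity gives $Rf_{xy}=\langle h,f_{xy}\rangle+o(1)$.

Set $\mu'=\mu$ and $p'(x\mid y,\cdot)=Rf_{xy}$. For small $a$, this is positive and bounded, and satisfies (b). It integrates to one over $x$ because $R1=1$. Orthogonality and $R1=1$ give (a).

Since $v$ is bounded, $R$ is also an involution on $L^1(\mu)$. Suppose $\psi\in L^1(\mu)$ and $\int\psi\,Rf_{xy}\,d\mu=0$ for almost every $x$. Then $\int(R\psi)f_{xy}\,d\mu=0$, so completeness gives $R\psi=0$ and $\psi=0$. This proves (c).

**Triples.** Work in the hyperplane $\{\zeta\in\mathbb R^k:\sum_i\zeta_i=1\}$. Let $W$ be a bounded, open, convex neighborhood of the probability simplex there. Since $p$ lies between two positive constants, we can take $W$ so small that $\sum_i\zeta_ip(x\mid y,u_i')>0$ for all $\zeta\in W$ and all types $u_i'$.

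Let $M(\zeta)$ list the nonconstant monomials of degree at most three in $\zeta_1,\dots,\zeta_{k-1}$. Let $\bar M$ be its average over the vertices of the simplex. We claim that $\bar M$ is interior to $\operatorname{conv}M(W)$.

Otherwise a supporting hyperplane gives a nonzero polynomial of degree at most three that is nonnegative on $W$ and vanishes at every vertex. On the line through any two of its zeros in $W$, it has two double roots, so it vanishes on that line. Its zero set in $W$ is therefore convex and contains the simplex. The polynomial is then zero, a contradiction.

For small $\eta>0$, it follows that $(\bar M-\eta M(\alpha))/(1-\eta)$ lies in $\operatorname{conv}M(W)$. So some finitely supported law $\varrho$ on $W\cup\{\alpha\}$ has an atom at $\alpha$ and matches the uniform law on the vertices through degree three.

Choose a small cube $I$ centered at zero, so that the sets $u_i+I$ are disjoint subsets of $\mathcal U$. To draw a new type, first draw $u\sim\mu$. If $u$ lies in none of these sets, keep its densities. If $u=u_i+\xi$ with $\xi\in I$, draw $\zeta\sim\varrho$ and use the densities
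$$\sum_j\zeta_j\,p(x\mid y,u_j+\xi).$$
Given $\xi$, the original model corresponds to choosing $\zeta$ uniformly among the vertices. A product of at most three densities is a polynomial of degree at most three in $\zeta$, which proves (a). For small $I$, the types with $\zeta=\alpha$ satisfy (b), and in particular have positive densities. ∎

### A.6 Lower bounds

*Proof of Theorem 2.* **Part 1.** The sampled types are almost surely dense. So for each $\delta\in(0,1)$ and all large $K$, (2) holds with the types of some nuisance values $z_1,\dots,z_k$.

Let $r$ be uncorrelating and put $\ell_y(r)=p_\perp(y\mid r)/\pi_y$. Since $y\perp z$ and $y\perp z\mid r$ under $p_\perp$,
$$p(dr\mid y,z)=\ell_y(r)\,p_\perp(dr\mid z).$$
Let $P_y$ be the law of $r$ when $x$ has density $\sum_i\alpha_ip(x\mid y,z_i)$, and let $\bar P=\sum_y\pi_yP_y$. Combining the displayed identities with coefficients $\alpha_i$ gives $P_y=\ell_y\bar P$. By (2), $\ell_y\le(1+\delta)/(1-\delta)$ almost everywhere under $\bar P$.

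All densities are bounded above and below, so $\bar P$ dominates the law of $r$ under every member. The gain is thus at most $\log\frac{1+\delta}{1-\delta}$. A constant representation has gain zero, so the supremum tends to zero.

**Parts 2 and 3.** Use Lemma 4 with $t=2$ and $t=3$, respectively. The probability that some nuisance value occurs more than $t$ times is at most $n^{t+1}/K^t=o(1)$. Condition on labels and nuisance values for which this does not happen. After averaging over the types, covariates attached to different values are independent, and (a) gives them the same law in both models. The two sample laws therefore have total variation distance $o(1)$.

In the model $(\mu',p')$, with probability tending to one, at least $\mu'(E)K/2$ values have types in $E$. The member that is uniform on these values has ratio at most $B=2/\mu'(E)$. By (b), its covariate density in each class is $(1-\delta)p_0$ plus $\delta$ times another density. Let $H$ be the entropy of $\pi$. Since $\log(q/\pi_y)\le\log(1/\pi_y)$, every predictor satisfies
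$$G_B(q)\le-(1-\delta)\Delta(q)+\delta H,\qquad\Delta(q)=\int\mathrm{KL}\big(\pi\,\|\,q(\cdot\mid x)\big)\,p_0(x)\,d\lambda.\tag{11}$$

For Part 3, validity in $(\mu',p')$ forces $\hat L(B)\le\delta H$ with probability tending to one. This event depends only on the learner's output, so the same holds in the original model. Choose $\delta$ with $\delta H\le\eta$.

For Part 2, the model $(\mu',p')$ is complete. Safety and (11) give $\Delta(\hat q)\le2\delta(H+1)$ with probability tending to one. This event also transfers to the original model. As $\delta$ is arbitrary, $\Delta(\hat q)\to0$ in probability there. By $\log a\le a-1$ and the inequalities of Pinsker and Jensen, every member satisfies
$$G_{te}(\hat q)\le\frac{\max p}{\min p_0}\int\|\hat q(\cdot\mid x)-\pi\|_1\,p_0(x)\,d\lambda\le\frac{\max p}{\min p_0}\sqrt{2\Delta(\hat q)}.\qquad∎$$

### A.7 Genericity

*Proof of Proposition 1.* Continuous models form an open subset of a complete metric space. By Baire's theorem, it suffices to derive each property from countably many open dense conditions.

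**Erasability.** For each integer $j\ge1$, require (2) with $p_0=1$ and $\delta=1/j$. This condition is open. To see that it is dense, choose nearby types $u_0\ne u_1$, a small $a>0$, and a continuous $\psi:\mathcal U\to[0,1]$ with $\psi(u_0)=0$ and $\psi(u_1)=1$. The model
$$\tilde p(x\mid y,u)=p(x\mid y,u)+\psi(u)\big[(1-a)p(x\mid y,u_0)+a-p(x\mid y,u_1)\big]$$
is close to $p$. It satisfies $\big(\tilde p(x\mid y,u_1)-(1-a)\tilde p(x\mid y,u_0)\big)/a=1$, which is an affine combination as required.

**Completeness.** Fix $y$, an integer $j\ge1$, and $\psi$ in a countable dense subset of $C(\mathcal U)$. Require that some $f\in C(\mathcal X)$ satisfy
$$\Big\|\int f(x)\,p(x\mid y,\cdot)\,dx-\psi\Big\|_\infty<1/j .$$
This condition is open. To see that it is dense, add $a\psi(u)\cos(2\pi Nx_1)$ to $p(x\mid y,u)$ for a small $a>0$, and take $f=(2/a)\cos(2\pi Nx_1)$. As $N\to\infty$, the integral tends to $\psi$ uniformly, by the Riemann–Lebesgue lemma and uniform continuity of $p$.

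If all these conditions hold, any $h\in L^1(\mu)$ with $\int h(u)p(\cdot\mid y,u)\,d\mu=0$ annihilates a dense subset of $C(\mathcal U)$. Hence $h=0$. ∎
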